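\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\Fb}{\overline{\mathbb{F}}_p}
\newcommand{\one}{\mathbf{1}}

\title{The number of sources and terminals needed to exclude
characteristics from a sum-network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cP$ be a nonempty finite set of primes with product $M$. Rai and
Dey gave a sum-network with $M+1$ sources and $M+2$ terminals which, at
every block length, is linearly solvable exactly over the fields whose
characteristic is not in $\cP$. We obtain this property with three
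sources, the least possible number, and $O(\log M)$ terminals. With four
sources, $O(\log M/\log\log M)$ terminals suffice. Over finite fields of
the excluded characteristics, our networks have no nonlinear solution
either. We then prove that both terminal counts have the optimal order
in the worst case, and that no larger fixed number of sources improves
the second one. The lower bounds use the case of block length one. They
follow from a pruning lemma: in characteristic zero, a scalar linear
solvable sum-network with $m$ sources and $n$ terminals has a solution
with $O(m^3n)$ branchings, however large the network is.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Network coding, which began with Ahlswede et al.~\cite{acly}, lets the
nodes of a network compute on the symbols they receive. The arithmetic
of the alphabet can then decide whether the demands can be met.
Dougherty, Freiling and Zeger~\cite{dfz} proved that every finite or
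co-finite set of primes occurs as the set of characteristics in which
some network has a scalar linear solution.

In a {\em sum-network}, every terminal demands the sum of all the source
symbols. Ramamoorthy~\cite{ram} (see also~\cite{rl}) showed that with at
most two sources or at most two terminals the field plays no role: a
scalar linear solution exists precisely when each source has a path to
each terminal. Rai, Dey and Karandikar~\cite{rdk} realized every finite
set of characteristics by a sum-network. The co-finite case is the main
theorem of Rai and Dey~\cite{rd09}. Say that a sum-network {\em excludes}
a set $\cP$ of primes if, for every $N$ and every finite field $F$, it is
$N$-length vector linear solvable over $F$ exactly when the
characteristic of $F$ is not in $\cP$. For a finite set $\cP$ with
product $M$, the network of~\cite{rd09} excludes $\cP$ using $M+1$
sources, $M+2$ terminals and $\Theta(M^2)$ links.

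Later work linked sum-networks to multiple-unicast networks and to
systems of polynomial equations~\cite{rd12}, extended the two theorems
to all rational rates~\cite{dr}, and showed that the capacity also
depends on the characteristic~\cite{tr}. Among networks whose terminals
demand messages, Connelly and Zeger~\cite{cz} gave one with $4M+7$ nodes
which forces the alphabet size to be prime to $M$, even for nonlinear
codes. None of these results bounds the number of sources independently
of the primes. For three sources and three terminals, Shenvi and
Dey~\cite{sd} found that the solvability conditions are the same for all
fields other than $\mathbb{F}_2$. Song et al.~\cite{song3} characterized
solvability for a subclass of the three-source networks.

We ask how many sources and terminals the theorem of~\cite{rd09}
requires. To our knowledge, no lower bound that grows with the excluded
primes was known. Our results, for nonempty finite $\cP$, are as follows.

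\begin{itemize}
\item Three sources and $12\lfloor\log_2M\rfloor+16$ terminals suffice to
exclude $\cP$. Every three-source network which excludes $\cP$ has at
least $(\log_2p-9)/76$ terminals for each $p\in\cP$.

\item For every $m\geq4$, $m$ sources and
$O(m+\log M/(m\log\log M))$ terminals suffice. For fixed $m$ this order
is optimal in the worst case, and indeed for almost every single prime.

\item The same upper bound for $m\geq4$ holds for networks which are
solvable exactly in the characteristics belonging to $\cP$. If this is
required of linear codes of every block length, four sources are
necessary.
\end{itemize}

In all our constructions, the unsolvability holds for nonlinear codes as
well.

The difficulty in the lower bounds is that a network with few sources
and terminals can be arbitrarily large. We show that in characteristic
zero a scalar linear solution needs only $O(m^3n)$ branchings, where $n$
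is the number of terminals. The closest results we know bound the
encoding complexity of one multicast session~\cite{lsb} and of two
unit-rate multicast sessions~\cite{song2}, or treat a fixed number of
unicast sessions over a fixed finite field~\cite{iwama}. The last step of
our argument, a triangular family of tensors in topological order, is in
the spirit of the cut sparsifiers of~\cite{kw,hlw}.

Our construction for $m\geq4$ uses von Staudt arithmetic, as
do~\cite{bry,dfz}, and a test adapted from Construction $C_1$
of~\cite{rd12}. It also uses the known fact that an integer $M$ can be
computed with $O(\log M/\log\log M)$ ring operations~\cite{ms}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:results}
contains the constructions and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:disc} lists what is left open.

\section{System model}
\label{sec:model}

Logarithms are to base two. For $X\geq2$ we put
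\[
\lambda(X)=\frac{\log(4X)}{\log\log(4X)},
\]
which is an increasing function. Implied constants are absolute unless
$m$ is said to be fixed. The {\em norm} of an integer polynomial is the
sum of the absolute values of its coefficients. It is submultiplicative.

A sum-network is a finite directed acyclic graph with $m$ sources, which
have no incoming links, and $n$ terminals. The alphabet is a finite
abelian group $A$. Source $i$ holds $x_i\in A$, and
$\sigma=x_1+\cdots+x_m$. Each link carries one element of $A$, which is a
function of the symbols available at its tail. A code is a
{\em solution} if the symbols entering each terminal determine $\sigma$.
An $N$-length code over a finite field $F$ is a code over $A=F^N$. It is
{\em vector linear} if its maps are $F$-linear, and {\em scalar linear}
if moreover $N=1$. A scalar solution, applied to each coordinate, gives a
solution of every length.

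A sum-network {\em selects} $\cP$ if it excludes the set of all primes
outside $\cP$. We write $n_m(\cP)$ for the least number of terminals of
an $m$-source network which excludes $\cP$.

Our networks are built from {\em relays}. A relay is a link whose head
has no other incoming link. A node {\em reads} a source or a relay if it
has a link from that source or from the head of that relay. We may assume
that such a link forwards its symbol unchanged. A relay reads whatever
its tail reads, and we use one letter for a relay and its symbol. We
write $w\simeq\phi$ if $w$ and $\phi$, as functions of the source
symbols, determine each other. Since a relay takes at most $|A|$ values,
we have $w\simeq\phi$ whenever the relay $w$ determines a function $\phi$
which takes $|A|$ values.

For the lower bounds we describe scalar linear codes by {\em circuits}.
A circuit is a finite directed acyclic multigraph with $m$ inputs of
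in-degree zero and $n$ outputs of out-degree zero. Give each arc $a$ a
weight $\alpha_a$ in some field. The $i$-th input carries the $i$-th unit
vector of length $m$, and every other vertex $v$ carries
\[
f_v=\sum_{a:\,head(a)=v}\alpha_af_a,\quad\mbox{where } f_a=f_{tail(a)}.
\]
Thus the $i$-th entry of $f_v$ is the sum of the gains (products of
weights) of the paths from input $i$ to $v$. The weights form a solution
if every output carries $\one=(1,\ldots,1)$.

The circuit of a sum-network has an input for each source, an output for
each terminal and a vertex for each link. Its arcs join each source to
its outgoing links, each link to the links leaving its head, and each
link entering a terminal to that terminal. Its solutions are the scalar
linear solutions of the network. Reversing all the arcs of a circuit
transposes the matrix of path sums, and so preserves solvability over
every field. This is the scalar case of the reversibility theorem
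of~\cite{rd09}.

We use three consequences of the Nullstellensatz for a finite system of
integer polynomial equations. A solution in characteristic zero gives one
over $\Qb$. A solution in characteristic $p$ gives one over a finite
field of characteristic $p$. Solutions in infinitely many characteristics
give one over $\Qb$.

\section{Results}
\label{sec:results}

For $M\geq2$ we define a network $\cT_M$ with three sources. The sources
and some of the relays have a label $(i,a)$, where $i\in\{1,2,3\}$ and
$a\in\Z$. The label stands for the form $x_i+a\sigma$. Source $x_i$ has
the label $(i,0)$. For each $i$ there is a relay $d_i$, labelled
$(i,-1)$, which reads the two sources other than $x_i$, and there is a
terminal which reads $d_i$ and $x_i$.

The rest of the network consists of copies of one gadget. Let $u$ and $v$
have the labels $(i,a)$ and $(j,b)$, where $\{i,j,k\}=\{1,2,3\}$. Write
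$(x,y,z)=(x_i,x_j,x_k)$ and $c=-1-a-b$. Let $c^*\in\{0,-1\}$ have the
parity of $c$, and let $z^*$ be whichever of $z$ and $d_k$ has the label
$(k,c^*)$. The gadget has four relays:
\begin{align*}
w&\mbox{ reads }u,v; & r_0&\mbox{ reads }x,y;\\
r_1&\mbox{ reads }y,z; & r&\mbox{ reads }r_0,d_j.
\end{align*}
It has three terminals, which read $(r_0,r_1)$, $(r,z^*)$ and $(r,w)$.
The relay $w$ gets the label $(k,c)$.

For $\delta\in\{0,1\}$, four gadgets lead from $(1,a)$ to
$(1,2a+\delta)$:
\begin{align*}
(1,a),\ (2,-1)&\ \longrightarrow\ (3,-a),\\
(3,-a),\ (1,-1)&\ \longrightarrow\ (2,a),\\
(1,a),\ (2,a)&\ \longrightarrow\ (3,-1-2a),\\
(3,-1-2a),\ (2,-\delta)&\ \longrightarrow\ (1,2a+\delta).
\end{align*}
Starting from $x_1$ and following the binary digits of $M$, we reach a
relay labelled $(1,M)$. A last terminal reads this relay and $x_1$. The
network $\cT_M$ has $12\lfloor\log M\rfloor+16$ terminals and $O(\log M)$
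links.

\begin{lemma}
\label{lem:three}
The network $\cT_M$ is scalar linear solvable over every field in which
$M\neq0$. If it has any solution over a finite abelian group $A$, then
$|A|$ is prime to $M$.
\end{lemma}

\begin{IEEEproof}
Let $F$ be a field with $M\neq0$. Put $d_i=x_i-\sigma$, and in each
gadget put $w=-u-v$. Then every labelled relay carries its form, and the
terminals reading $(d_i,x_i)$ recover $\sigma$. In each gadget choose
$\beta\in F$ with $\beta+c\neq0$ and $\beta+c^*\neq0$. This is possible
when $|F|\geq3$, and also in $\mathbb{F}_2$, where $c=c^*$. Put
\begin{gather*}
r_0=x+\beta y,\qquad r_1=(1-\beta)y+z,\\
r=r_0+(1-\beta)d_j=\beta\sigma-z.
\end{gather*}
Then $r_0+r_1=\sigma$, $r+z^*=(\beta+c^*)\sigma$ and
$r+w=(\beta+c)\sigma$. The last terminal obtains $M\sigma$. So all the
terminals recover $\sigma$.

Now take any solution over $A$, and let $q=|A|$. We show by induction
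that a relay labelled $(i,a)$ is $\simeq x_i+a\sigma$. Setting $x_i=0$ at
the terminal which reads $(d_i,x_i)$ shows that $d_i$ determines the sum
of the other two sources. Hence $d_i\simeq x_i-\sigma$. Consider a gadget
with $u\simeq U=x+a\sigma$ and $v\simeq V=y+b\sigma$. We use its three
terminals in turn.

If $y$ and $z$ are fixed, so is $r_1$. The first terminal therefore
forces $x\mapsto r_0(x,y)$ to be a bijection for every $y$. Given
$(x,y,z)$ and any $y'$, choose $x'$ with $r_0(x',y')=r_0(x,y)$ and put
$z'=x+z-x'$. Passing to $(x',y',z')$ keeps $r_0$ and $d_j$, and hence
$r$, while it adds $y'-y$ to $\sigma$. Thus every value of $r$ occurs
together with every value of $\sigma$.

Let $\zeta=z+c^*\sigma$, so that $z^*\simeq\zeta$. The pair
$(\zeta,\sigma)$ takes all $q^2$ values. For each fixed $\zeta$, the
second terminal shows that $r$ determines $\sigma$. So $r$ takes $q$
values, and these correspond bijectively to the values of $\sigma$.
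Exactly $q^2$ triples $(r,\zeta,\sigma)$ therefore occur. By the previous
paragraph all $q^2$ pairs $(r,\sigma)$ occur. It follows that
\begin{equation}
\label{eq:rz}
(r,\sigma)\mbox{ determines }\zeta,\mbox{ and hence }z.
\end{equation}

The triple $(U,V,\sigma)$ is a system of coordinates on $A^3$, and $w$ is
a function of $(U,V)$. By the third terminal, $\sigma\mapsto r$ is a
bijection for each fixed $(U,V)$. Suppose that $w(U,V)=w(U',V')$. Choose
$\sigma'$ so that $(U,V,0)$ and $(U',V',\sigma')$ give the same $r$. The
third terminal receives the same symbols at these two points, so
$\sigma'=0$. By (\ref{eq:rz}) they have the same $z$, that is,
$U+V=U'+V'$. So $w$ determines $U+V=-(z+c\sigma)$, and
$w\simeq z+c\sigma$. This completes the induction.

If $|A|$ is not prime to $M$, there is $\gamma\neq0$ in $A$ with
$M\gamma=0$. The last terminal then cannot distinguish the source triples
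$(0,0,0)$ and $(0,\gamma,0)$, a contradiction.
\end{IEEEproof}

With a fourth source we can also multiply. Let $m\geq4$. For nonempty
$I\subseteq\{1,\ldots,m-1\}$ write $x_I=\sum_{i\in I}x_i$. Let $S$ be a
set of sources and relays which cannot be reached from the source $x_m$.
The {\em test} $(S,I)$ consists of a relay $d$ which reads the sources
outside $I$, a terminal which reads $d$ and the sources in $I$, and a
terminal which reads $d$ and $S$.

If $x_I$ is a linear combination of the symbols in $S$, then
$d=\sigma-x_I$ serves both terminals. Conversely,
\begin{equation}
\label{eq:test}
\mbox{in every solution, $S$ determines $x_I$.}
\end{equation}
Indeed, the first terminal forces $d\simeq\sigma-x_I$. Given two source
tuples on which $S$ agrees, alter $x_m$ in one of them so that
$\sigma-x_I$ agrees too. This affects neither $S$ nor $x_I$. By the
second terminal $\sigma$ now agrees, and hence so does $x_I$.

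We label relays by integer linear forms, and each source by its own
symbol. Let $x,y,z$ be distinct sources other than $x_m$. Suppose that
three existing labels $\phi,\phi',\phi''$ form a basis of
$\Z x\oplus\Z y\oplus\Z z$, and that
\begin{equation}
\label{eq:step}
x_I=\phi+\kappa\phi'+\kappa'\phi''
\end{equation}
for some set $I$ and integers $\kappa,\kappa'$. A {\em step} on the
triple $x,y,z$ adds a relay $w$ which reads $\phi$ and $\phi'$, and gives
it the label $\phi+\kappa\phi'$. With the step we associate the sets
$S=\{w,\phi''\}$ and $I$. A {\em round} consists of steps on disjoint
triples, together with a single test. The two sets of this test are the
unions of the sets $S$ and of the sets $I$ of the steps. A round adds two
terminals and $O(m)$ links.

The labels define a linear code, over any field, which serves the
terminals of all the rounds. Conversely, in every solution each labelled
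relay is $\simeq$ its label. To see this by induction on the rounds,
consider one step and set all the sources outside its triple to zero. The
symbols of the other steps of the round become constant. By
(\ref{eq:test}), the pair $(w,\phi'')$ determines the form
(\ref{eq:step}). Now $(\phi,\phi',\phi'')$ ranges over $A^3$, and $w$ is
a function of $(\phi,\phi')$. Taking $\phi''=0$ gives
$w\simeq\phi+\kappa\phi'$.

For all integers $a,b$, each row of the following table is a valid step.
\[
\begin{array}{c|c|c|c|c}
\phi&\phi'&\phi''&x_I&\mbox{new label}\\ \hline
x&y&z&x+y&x+y\\
x+ay&z+by&y&x+z&x+z+(a+b)y\\
x+bz&y&z+ay&x&x+bz+aby\\
x+bz+ay&z&y&x&x+ay
\end{array}
\]
Say that $a$ is {\em stored on} $(x,y)$ if $x+ay$ is a label. The source
$x$ stores $0$, and the first row stores $1$. The second or the third
row, followed by the fourth, stores a sum or a product on $(x,y)$. The
product with $a=1$ copies $b$ from $(x,z)$ to $(x,y)$, and the product
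with $b=1$ copies $a$ from $(z,y)$ to $(x,y)$. So either member of a pair
can be replaced by a third source. At most three such moves copy an
integer to any ordered pair of sources other than $x_m$, and they can be
made inside a triple if it contains both pairs. Hence copying, adding and
multiplying take $O(1)$ steps each.

Choose $h=\lfloor(m-1)/3\rfloor$ disjoint triples among
$x_1,\ldots,x_{m-1}$. Let $B\geq2$ be the least integer with $B^{Bh}>M$,
and write
\[
M=\sum_{j=0}^{h-1}M_j(B^B)^j,\qquad 0\leq M_j<B^B.
\]
In the $j$-th triple, store $0,1,\ldots,B$, then $B^B$, and then $M_j$ by
Horner's rule in base $B$. This takes $O(B)$ steps in each triple, and
hence $O(B)$ rounds in all. Next copy these results to $(x_1,x_2)$ and
combine them by Horner's rule in base $B^B$. After $O(h)$ further rounds
there is a relay $w$ labelled $x_1+Mx_2$. Adding the test
$(\{w,x_1\},\{2\})$ gives a network $\cR^*_{m,M}$. Adding instead the
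test $(\{w\},\{1\})$ gives a network $\cR_{m,M}$.

\begin{lemma}
\label{lem:many}
Both networks have $O(m+\lambda(M)/m)$ terminals and
$O(m^2+\lambda(M))$ links. The network $\cR^*_{m,M}$ is scalar linear
solvable over every field in which $M\neq0$, and it is solvable over $A$
only if $|A|$ is prime to $M$. The network $\cR_{m,M}$ is scalar linear
solvable over every field in which $M=0$, and it is solvable over $A$
only if $MA=0$.
\end{lemma}

\begin{IEEEproof}
There are $O(B+m)$ rounds. If $B>m$, then $\log M<Bh\log B\leq B^3$, so
$\log B\geq\frac13\log\log M$. The minimality of $B$ gives
$(B-1)h\log(B-1)\leq\log M$, and $h\geq m/6$. So in this case
$B=O(\lambda(M)/m)$. The size bounds follow.

The labels give the linear solutions, since $x_2=M^{-1}(w-x_1)$ when
$M\neq0$, and $x_1=w$ when $M=0$. In an arbitrary solution,
$w\simeq x_1+Mx_2$. By (\ref{eq:test}), the last test of $\cR^*_{m,M}$
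forces multiplication by $M$ to be injective on $A$. The last test of
$\cR_{m,M}$ forces $M\gamma=0$ for every $\gamma\in A$, because
$(x_1,x_2)=(0,\gamma)$ and $(M\gamma,0)$ give the same $w$.
\end{IEEEproof}

Taking $A=F^N$ in Lemmas~\ref{lem:three} and~\ref{lem:many}, we obtain
our first main result.

\begin{theorem}
\label{thm:upper}
Let $\cP$ be a nonempty finite set of primes with product $M$.
\begin{enumerate}
\item There is a sum-network with three sources,
$12\lfloor\log M\rfloor+16$ terminals and $O(\log M)$ links which
excludes $\cP$.
\item For every $m\geq4$ there are two sum-networks, each with $m$
sources, $O(m+\lambda(M)/m)$ terminals and $O(m^2+\lambda(M))$ links, of
which one excludes $\cP$ and the other selects $\cP$.
\end{enumerate}
Over a finite field where one of these networks has no linear solution,
it has no nonlinear solution of any block length.
\end{theorem}

\section{Optimality of the networks}
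\label{sec:lower}

We first bound the part of a circuit which a solution has to use. The
{\em branching} of a circuit is $\sum_v\max\{d^+(v)-1,0\}$, where
$d^+(v)$ is the out-degree of $v$.

\begin{lemma}
\label{lem:branch}
Suppose that a circuit with $m$ inputs and $n$ outputs is solvable over
$\Qb$, and that no solution over $\Qb$ gives any arc the weight zero.
Then its branching is at most $(m^2+m+1)mn$.
\end{lemma}

\begin{IEEEproof}
{\em Step 1: a generic solution.}
Order the arcs linearly so that they increase along every path. Let $Z$
be an irreducible component of the variety of solutions over $\Qb$, and
let $K$ be its function field. The coordinate functions $\alpha_a\in K$
form a solution over $K$. Call an arc $a$ {\em free} if $\alpha_a$ is
transcendental over $\Qb(\alpha_{a'}:a'<a)$, and {\em dependent}
otherwise. The free weights are a transcendence basis of $K$ over $\Qb$.
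The solutions are defined by $mn$ equations, so $Z$ has codimension at
most $mn$. Hence at most $mn$ arcs are dependent.

Let $Y\in K^R$ list the weight $\alpha_a$ and the $m$ entries of $f_a$
for every dependent arc $a$. Then $R\leq(m+1)mn$. Put $y_a=\alpha_af_a$.
For an arc $a$ and a vertex $v$, let $g(a,v)$ be the sum of the gains of
the paths from $head(a)$ to $v$ which use only free arcs. The empty path
has gain one.

For a free arc $u$, let $\partial_u$ be the derivation of $K$ over $\Qb$
which sends $\alpha_u$ to $1$ and the other free weights to $0$. It
exists because the characteristic is zero. Differentiating the recursion
for $f_v$ and using induction in topological order, we get
\begin{equation}
\label{eq:df}
\partial_uf_v=g(u,v)f_u+\sum_{a\ \mathrm{dependent}}g(a,v)\,\partial_uy_a.
\end{equation}
Here $\partial_uy_a=\alpha_a\partial_uf_a+(\partial_u\alpha_a)f_a$ is a
$K$-linear function of $\partial_uY$, and this function does not depend
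on $u$.

In Steps 2 and 3 we prove the following claim. For each free arc $e$
there are linear functionals $\ell_e$ on $K^m$ and $H_e$ on $K^R$ such
that $\ell_e(f_e)\neq0$ and
\begin{align}
H_e(\partial_uY)&=g(u,tail(e))\,\ell_e(f_u)\quad\mbox{for free }u<e,
\label{eq:early}\\
H_e(\partial_eY)&=\ell_e(f_e)/\alpha_e.\label{eq:diag}
\end{align}

{\em Step 2: deleting $e$ creates a new relation.}
Let $K_0=\Qb(\alpha_a:a<e)$, and let $L$ be generated over $\Qb$ by the
weights of the free arcs after $e$. These weights and $\alpha_e$ are
algebraically independent over $K_0$. So $\alpha_e$ is transcendental
over $K_0L$. Also, $g(a,v)\in L$ whenever $a\geq e$.

Let $J$ be the set of dependent arcs after $e$. Let $U$ consist of the
outputs and the tails of the arcs in $J$. For $v\in U$, sort the paths
from the inputs to $v$ by their last arc in $J$, if they have one. This
gives
\begin{align}
f_v&=W_v+\sum_{a\in J}g(a,v)\,y_a,\label{eq:split}\\
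W_v&=W^0_v+\alpha_e\,g(e,v)\,f_e,\nonumber
\end{align}
where $W_v$ is the contribution of the paths which avoid $J$, and $W^0_v$
is that of the paths which avoid both $J$ and $e$. With
$b=(g(e,v))_{v\in U}\in L^U$, we write the second identity as
$W=W^0+\alpha_ef_e\otimes b$. The entries of $W^0$, $f_e$ and $b$ lie in
$K_0L$. Since $\alpha_e$ is transcendental over this field, every
polynomial over $L$ which vanishes at $W$ also vanishes at $W^0$.

Suppose that the converse held as well. Then $W\mapsto W^0$ would define
an isomorphism $L(W)\to L(W^0)$ over $L$. Extend it to an embedding
$\iota$ of $K$ into some extension field of $K$, and define new weights
by
\[
\alpha'_a=\alpha_a\ \ (a<e),\quad \alpha'_e=0,\quad
\alpha'_a=\iota(\alpha_a)\ \ (a>e).
\]
The free arcs after $e$ keep their weights. So for the new weights,
(\ref{eq:split}) reads
\[
f'_v=W^0_v+\sum_{a\in J}g(a,v)\,\iota(\alpha_a)f'_a\qquad(v\in U).
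\]
Applying $\iota$ to (\ref{eq:split}) shows that the vectors $\iota(f_v)$
satisfy the same recursion. By induction in topological order,
$f'_v=\iota(f_v)$ for all $v\in U$. In particular every output still
carries $\one$. We have found a solution in which $e$ has weight zero,
and so there is such a solution over $\Qb$. This contradicts the
hypothesis. Hence there is a polynomial $D$ over $L$ with $D(W^0)=0$ and
$D(W)\neq0$.

{\em Step 3: differentiating the relation.}
Let $\tau$ be an indeterminate, and put
\[
\Phi(\tau)=D(W^0+\tau f_e\otimes b)\in K[\tau].
\]
Since $\Phi(0)=0$ and $\Phi(\alpha_e)\neq0$, the polynomial $\Phi$
vanishes at $0$ to some finite order $d\geq1$. Let
$\Lambda(\tau)=\sum_{i\geq0}\Lambda_i\tau^i$ be the differential of $D$
at $W^0+\tau f_e\otimes b$. Each $\Lambda_i$ is a linear functional on
$K^m\otimes K^U$, and we put $\Lambda_{-1}=0$. In characteristic zero,
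$\Phi'(\tau)=\Lambda(\tau)(f_e\otimes b)$ has order exactly $d-1$.
Therefore
\[
\Lambda_{d-1}(f_e\otimes b)\neq0,\qquad\Lambda_{d-2}(f_e\otimes b)=0.
\]
Define
\[
\ell_e(w)=(\alpha_e\Lambda_{d-1}-\Lambda_{d-2})(w\otimes b).
\]
Then $\ell_e(f_e)=\alpha_e\Lambda_{d-1}(f_e\otimes b)\neq0$.

Let $\partial=\partial_u$ for a free arc $u\leq e$. It vanishes on $L$,
and hence on $b$ and on the coefficients of $D$. Applying $\partial$ to
the coefficients of $\Phi$ shows that
$\Lambda(\tau)(\partial W^0+\tau\,\partial f_e\otimes b)$ is divisible by
$\tau^d$. Its coefficient of $\tau^{d-1}$ gives
\[
\Lambda_{d-1}(\partial W^0)=-\Lambda_{d-2}(\partial f_e\otimes b).
\]
Since $\partial W=\partial W^0+\alpha_e\,\partial f_e\otimes b
+(\partial\alpha_e)f_e\otimes b$, it follows that
\begin{equation}
\label{eq:key}
\Lambda_{d-1}(\partial W)=\ell_e(\partial f_e)
+\frac{\partial\alpha_e}{\alpha_e}\,\ell_e(f_e).
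\end{equation}
By (\ref{eq:split}),
$\partial W_v=\partial f_v-\sum_{a\in J}g(a,v)\,\partial y_a$. For
$v\in U$, the vector $f_v$ is either $\one$ or a part of $Y$. So
$\partial W$ is a linear function of $\partial Y$, and this function does
not depend on $u$. There is thus one linear functional $H_e$ such that,
for all free $u\leq e$,
\[
H_e(\partial_uY)=\Lambda_{d-1}(\partial_uW)
-\!\!\sum_{a\ \mathrm{dependent}}\!\!g(a,tail(e))\,\ell_e(\partial_uy_a).
\]
Substituting (\ref{eq:df}) into (\ref{eq:key}), and using
$g(e,tail(e))=0$, we get (\ref{eq:early}) and (\ref{eq:diag}).

{\em Step 4: counting.}
To each free arc $u$ attach the tensor
$t_u=\partial_uY\otimes f_u\in K^R\otimes K^m$. Let $e<e'$ be free arcs
with a common tail $v$, and consider the functional
\[
\Psi=H_e\otimes\ell_{e'}-H_{e'}\otimes\ell_e.
\]
For free $u<e$, equation (\ref{eq:early}) for $e$ and for $e'$ gives
\[
\Psi(t_u)=g(u,v)\bigl(\ell_e(f_u)\ell_{e'}(f_u)
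-\ell_{e'}(f_u)\ell_e(f_u)\bigr)=0.
\]
On the other hand, $H_{e'}(\partial_eY)=g(e,v)\ell_{e'}(f_v)=0$. So by
(\ref{eq:diag}),
\[
\Psi(t_e)=\ell_e(f_v)\,\ell_{e'}(f_v)/\alpha_e\neq0.
\]
Thus $t_e$ is not in the span of the earlier tensors. At most $Rm$ free
arcs can therefore be followed by a later free arc with the same tail.
Every other arc is either dependent or the last free arc leaving its
tail. So the branching is at most $Rm+mn\leq(m^2+m+1)mn$.
\end{IEEEproof}

\begin{lemma}
\label{lem:prune}
Let a sum-network with $m$ sources and $n$ terminals be scalar linear
solvable over $\Qb$. Then there is a circuit with $m$ inputs, $n$ outputs
and no isolated vertex such that:
\begin{enumerate}
\item it is solvable over $\Qb$, and its solvability over any field
implies scalar linear solvability of the network over that field;
\item it has at most $11mn\min\{m,n\}^2$ arcs;
\item it has at most $(m^2+m+1)mn+m-n$ vertices of in-degree at least
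two.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Delete arcs from the circuit of the network for as long as it stays
solvable over $\Qb$. Lemma~\ref{lem:branch} applies to the result and to
its reverse. Every remaining arc lies on a path from an input to an
output, and every input and output meets an arc. Remove the isolated
vertices. Replace each vertex of in-degree and out-degree one, with its
two arcs, by a single arc. These changes preserve solvability over every
field, the branching $\beta$ of the circuit, and the branching $\mu$ of
its reverse.

If there are $s$ arcs and $\nu$ vertices, then
$s=\nu-n+\beta=\nu-m+\mu$. So $\mu=\beta+m-n$, which gives the third
assertion. Also $\nu\leq m+n+\beta+\mu$. Hence
$s\leq3\beta+2m\leq11m^3n$. The reverse circuit gives $s\leq11mn^3$ in
the same way.
\end{IEEEproof}

We next limit the characteristics in which a small circuit can fail.
Three inputs are special, because the vectors modulo $\one$ lie in a
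plane, where only coincidences of directions matter. Assigning generic
directions to classes of vertices is also the idea of the weak
decentralized codes of~\cite{song3}. Here we need the size of the
resulting coefficients.

\begin{lemma}
\label{lem:plane}
Let a circuit with three inputs have at most $\mu$ vertices of in-degree
at least two. If it is solvable over some field, then it is solvable over
$\Fb$ for every prime $p>6\cdot4^\mu$.
\end{lemma}

\begin{IEEEproof}
Fix a solution over a field $F$. Call a vertex a {\em decoder} if $\one$
lies in the span of the vectors of its in-neighbours. Call it {\em early}
if neither it nor any of its ancestors is a decoder. A {\em first
decoder} is a decoder all of whose in-neighbours are early. The outputs
are not early. A vertex which is not early is either a first decoder or
has an in-neighbour which is not early. So it suffices to find weights
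over $\Fb$ on the arcs entering early vertices which let every first
decoder form $\one$. The remaining vertices can then copy $\one$.

We ignore the early vertices with $f_v=0$. For the others write
$f_v=(U_v,0)+h_v\one$, with $U_v\in F^2$ and $h_v\in F$. Then $U_v\neq0$.
At the inputs, $(U_v;h_v)$ is $(1,0;0)$, $(0,1;0)$ and $(-1,-1;1)$.
Rescale the other early vectors so that every $U_v$ is one of
\[
(1,0),\quad(0,1),\quad(-1,-1),\quad(1,\theta_1),\ \ldots,\ (1,\theta_k),
\]
where the $\theta_j$ are distinct and different from $0$ and $1$. Let
$\hat U_v$ be obtained by replacing each $\theta_j$ by an indeterminate
$t_j$, the first three vectors being read as integer vectors. The bracket
$[u,v]=\det(\hat U_u,\hat U_v)\in\Z[t]$ has norm at most two.

Let $v$ be early and not an input. The span of the vectors of its
in-neighbours does not contain $\one$, so the map $f\mapsto U$ is
injective on it. If this span is a line, then $f_v=f_u$ for an
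in-neighbour $u$, and we give one arc from $u$ the weight $1$. Otherwise
choose in-neighbours $u,u'$ with $U_u,U_{u'}$ independent, and give one
arc from each the weights $[v,u']/[u,u']$ and $[u,v]/[u,u']$,
respectively. All other arcs entering $v$ get weight zero. Let $\Delta$
be the product of the denominators, one for each such $v$. It has at most
$\mu$ factors, and $\Delta(\theta)\neq0$.

By Cramer's rule, these weights put a vector
$(\hat U_v,0)+\hat h_v\one$ at $v$, and this vector becomes $f_v$ at
$t=\theta$. Here $\hat h_v$ is the sum of the gains of at most $2^\mu$
paths from the third input. Each gain times $\Delta$ is a product of at
most $\mu$ brackets. So $\Delta\hat h_v$ is an integer polynomial of norm
at most $4^\mu$.

At a first decoder, take a minimal set of in-neighbours whose vectors
have $\one$ in their span. It consists of two vertices with the same $U$,
or of three vertices $u,u',u''$ whose $U$'s are pairwise independent.
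Combine their new vectors with the coefficients $(1,-1)$ in the first
case and $([u',u''],[u'',u],[u,u'])$ in the second. The result is
$E\one$, where $\Delta E\in\Z[t]$ has norm at most $6\cdot4^\mu$. At
$t=\theta$ this is a nontrivial combination of independent vectors, so
$\Delta E$ is not the zero polynomial.

For $p>6\cdot4^\mu$, the polynomial $\Delta$ and all the polynomials
$\Delta E$ are nonzero modulo $p$. A point of $\Fb^{\,k}$ at which none
of them vanishes gives the required weights.
\end{IEEEproof}

For more inputs we count primes instead. Estimates of the following kind
are familiar from work on the Nullstellensatz~\cite{koiran}. We include a
proof because the exponent must be $O(s\log s)$. It uses Siegel's
lemma~\cite[Sec.~2.9]{bg} in this form: if a homogeneous linear system
has $N$ unknowns, at most $N/2$ equations, and integer coefficients of
absolute value at most $H\geq1$, then it has a nonzero integer solution
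with entries of absolute value at most $NH$.

Let $\cB_s$ be the set of primes $p$ for which some circuit with at most
$s$ arcs is solvable over $\Qb$ but not over $\Fb$.

\begin{lemma}
\label{lem:few}
There is an absolute constant $C\geq1$ such that $|\cB_s|\leq s^{Cs}$ for
all $s\geq2$.
\end{lemma}

\begin{IEEEproof}
Up to isomorphism and isolated vertices, there are $s^{O(s)}$ circuits
with at most $s$ arcs. So it suffices to show that one such circuit,
solvable over $\Qb$, fails for at most $s^{O(s)}$ primes. Its solutions
are the common zeros of $r\leq s^2$ polynomials
$F_l\in\Z[X_1,\ldots,X_s]$ of degree at most $s$ and norm at most
$2^s+1$.

Take an irreducible component of the zero set, of codimension $c$, and a
point $\xi\in\C^s$ of it which is generic over $\Qb$. Number the
variables so that $\xi_{c+1},\ldots,\xi_s$ are algebraically independent.
When the last $s-c$ variables are fixed at these values,
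$(\xi_1,\ldots,\xi_c)$ is an isolated common zero of the $F_l$ in $\C^c$.

Put $G_i=\sum_{l=1}^rT_i^lF_l$ for $1\leq i\leq c$, with new variables
$T_i$. Choose $\eta_1,\ldots,\eta_c\in\C$ algebraically independent over
$\Qb(\xi)$. At $T=\eta$, the same point is an isolated common zero of
$G_1,\ldots,G_c$. Indeed, a component of
$\{G_1=\cdots=G_{i-1}=0\}\subseteq\C^c$ through the point is defined over
the algebraic closure of $\Qb(\xi,\eta_1,\ldots,\eta_{i-1})$. If its
dimension is positive, some $F_l$ does not vanish on it. Then $G_i$ does
not vanish on it either, since $\eta_i$ is transcendental over that
field. So each $G_i$ lowers the local dimension by one.

Let $\nu=s+c$ and $\theta=(\xi_{c+1},\ldots,\xi_s,\eta)$. We have shown
that $(\xi,\eta)$ is isolated in the fibre over $(0,\theta)$ of the map
\[
\Gamma=(G_1,\ldots,G_c,X_{c+1},\ldots,X_s,T_1,\ldots,T_c)
\]
from $\C^\nu$ to $\C^\nu$. By the open mapping theorem for finite
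holomorphic maps, the image of every neighbourhood of $(\xi,\eta)$ is a
neighbourhood of $(0,\theta)$.

Fix $j\leq c$. The $\nu+1$ polynomials in $(\Gamma,X_j)$ have degree at
most $\delta=s+s^2$ and norm at most $\rho=s^2(2^s+1)$. We look for a
relation $Q(\Gamma,X_j)=0$ in which $Q$ has degree less than
$D=2((\nu+1)\delta)^\nu$ in each variable. This is a linear system with
$D^{\nu+1}$ unknowns and at most $((\nu+1)\delta D)^\nu=D^{\nu+1}/2$
equations. Its coefficients are bounded by $\rho^{(\nu+1)D}$. By Siegel's
lemma there is a nonzero integer polynomial $Q$ of this kind whose
coefficients have $s^{O(s)}$ bits.

Let $Q_0$ be the part of $Q$ of lowest total degree in the first $c$
variables. For $w\in\C^c$ and $\epsilon\to0$, there are preimages of
$(\epsilon w,\theta)$ under $\Gamma$ which tend to $(\xi,\eta)$. Evaluate
the relation at these points, divide by $\epsilon$ raised to that lowest
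degree, and pass to the limit. We get $Q_0(w,\theta,\xi_j)=0$ for all
$w$. Taking the coefficient of a monomial in $w$ which occurs in $Q_0$,
we obtain a nonzero polynomial over $\Z[\theta]$ with root $\xi_j$. Here
$\Z[\theta]$ is a polynomial ring, as the entries of $\theta$ are
algebraically independent. Let $a_j\in\Z[\theta]$ be the leading
coefficient, and let $\gamma_j$ be a nonzero integer coefficient of
$a_j$. It is one of the coefficients of $Q$.

If $p$ does not divide $\gamma_1\cdots\gamma_c$, then the ring
$\Z[\theta,1/(a_1\cdots a_c)]$ has a homomorphism to $\Fb$. The elements
$\xi_1,\ldots,\xi_c$ are integral over this ring, so the homomorphism
extends to them. It sends $\xi$ to a solution over $\Fb$. The integer
$\gamma_1\cdots\gamma_c$ has $s^{O(s)}$ bits, and hence at most
$s^{O(s)}$ prime factors.
\end{IEEEproof}

These lemmas give our second main result. Its hypothesis holds whenever
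the network excludes a finite set containing $p$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$, and for each $X\geq4$ there is a set
$\mathcal{E}_X$ of at most $\sqrt X$ primes, with the following property.
Let a sum-network with $m$ sources and $n$ terminals be scalar linear
solvable in infinitely many characteristics, but over no finite field of
characteristic $p$. Then:
\begin{enumerate}
\item $m\geq3$ and $n\geq3$;
\item if $m=3$, then $n\geq(\log p-9)/76$;
\item if $p\notin\mathcal{E}_X$, then $mn\min\{m,n\}^2\geq c\,\lambda(X)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The first assertion follows from the theorem of~\cite{ram} quoted in
Section~\ref{sec:intro}. The network is scalar linear solvable over
$\Qb$, so Lemma~\ref{lem:prune} supplies a circuit which is solvable over
$\Qb$ but not over $\Fb$. If $m=3$, this circuit has at most $38n+3$
vertices of in-degree at least two. Lemma~\ref{lem:plane} then gives
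$p\leq6\cdot4^{38n+3}<2^{76n+9}$.

For the third assertion put $c=1/(44C)$ and
$s=\lfloor\lambda(X)/(4C)\rfloor$. If $s<2$, the inequality is trivial
and we take $\mathcal{E}_X$ empty. Otherwise take $\mathcal{E}_X=\cB_s$.
Since $s\leq\log(4X)$, Lemma~\ref{lem:few} gives
\[
|\cB_s|\leq s^{Cs}\leq(4X)^{1/4}\leq\sqrt X.
\]
If $p\notin\cB_s$, the circuit has at least $s+1$ arcs. Hence
$11mn\min\{m,n\}^2\geq\lambda(X)/(4C)$.
\end{IEEEproof}

There are $\Theta(X/\log X)$ primes up to $X$, and one of them is at
least $X/2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore
determine the order of the number of terminals for every fixed number of
sources.

\begin{theorem}
\label{thm:main}
A nonempty finite set of primes can be excluded by a sum-network with $m$
sources if and only if $m\geq3$. Moreover:
\begin{enumerate}
\item $n_3(\{p\})=\Theta(\log p)$ over all primes $p$;
\item for fixed $m\geq4$, $n_m(\{p\})=\Theta(\log X/\log\log X)$ for all
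but at most $\sqrt X$ of the primes $p\leq X$, as $X\to\infty$;
\item as $X\to\infty$, the maximum of $n_m(\cP)$ over the nonempty sets
$\cP$ with product at most $X$ is $\Theta(\log X)$ for $m=3$, and
$\Theta(\log X/\log\log X)$ for each fixed $m\geq4$.
\end{enumerate}
\end{theorem}

Two other counts in Theorem~\ref{thm:upper} are optimal too. By
Lemma~\ref{lem:plane} and~\cite{ram}, a network with at most three
sources which has a scalar linear solution over some field has one in
every large characteristic. So four sources are needed to select a
nonempty finite set. Also, up to isolated nodes there are only
$E^{O(E)}$ sum-networks with at most $E$ links, and each excludes at most
one set. So some prime $p\leq X$ needs $\Omega(\lambda(X))$ links,
whatever the number of sources. The network $\cR^*_{4,p}$ attains this
order.

\section{Discussion}
\label{sec:disc}

In the worst case, a fourth source reduces the number of terminals needed
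to exclude a set of primes by a factor of order $\log\log M$. Any further
fixed number of sources gains at most a constant factor.

Three questions remain. First, our bounds do not match when $m$ grows.
For all but $\sqrt X$ of the primes $p\leq X$, they place the least value
of $m+n$ needed to exclude $\{p\}$ between the orders $\lambda(X)^{1/4}$
and $\lambda(X)^{1/2}$. Second, the proof of Lemma~\ref{lem:branch} uses
characteristic zero, so we have not proved a matching lower bound on the
terminals of a network which selects a finite set. Third, our lower
bounds assume scalar solutions in infinitely many characteristics, as the
theorem of~\cite{rd09} provides. They do not cover networks which are
solvable only by longer or nonlinear codes.

\end{document}
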